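# A Short Analysis of Binary Rank-1 Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering a Boolean tensor requires finding the binary rank-1 matrix that is most similar to a given binary matrix. Metzler and Miettinen showed that this problem has a fast $2(\sqrt2-1)$-approximation algorithm and a PTAS. Their two guarantees rest on two separate results about hypercube segmentation, and they omit the analysis of the PTAS. In this note we prove both from scratch, for the same algorithms, using a single vector: the signed sum of the rows that an optimal solution selects. The first guarantee becomes one identity, and the second becomes one application of the Cauchy–Schwarz inequality. We need no column-by-column analysis, tail bounds, or expanders. As a by-product, the argument gives an approximation scheme for the tensor clustering problem itself.

## 1 Introduction

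A binary 3-way tensor is a stack of binary matrices, such as the snapshots of a changing network. Metzler and Miettinen (2015) summarize such data by clustering the matrices and representing each cluster by a binary rank-1 matrix. Their main theoretical result (Section 4.2 of their paper) is that the most similar rank-1 matrix can be approximated quickly within $2(\sqrt2-1)\approx0.828$, and in polynomial time within any fixed $1-\varepsilon$. For the first claim they invoke a lemma of Kleinberg et al. (2004). For the second they refer to the techniques of Alon and Sudakov (1999).

The usual analysis of such algorithms takes one column at a time. It bounds the probability that a sample misjudges the column, multiplies by the cost of that mistake, and optimizes over the column's density. Do we need to know which columns are misjudged? We do not. Once one factor is fixed, the similarity is an affine function of the other, and it is enough to work with inner products of whole vectors.

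We state the problems in Section 3 and the theorem in Section 4.1. The complete proof is in Section 4.2 and cites no other result. Section 4.3 contains two extensions, and Section 5 compares the proof with earlier ones.

## 2 Preliminaries

Vectors are bold lower-case letters and matrices are bold upper-case letters. The $i$th row of $\mathbf X$ is $\mathbf x_i$. Inner products and norms are Euclidean, with matrices treated as long vectors.

The *similarity* $\mathsf{sim}$ of two binary vectors or matrices counts the positions where they agree. A hat denotes the entrywise map $x\mapsto 2x-1$, which turns bits into signs. For $\mathbf x,\mathbf y\in\{0,1\}^m$ we have $\|\hat{\mathbf x}\|^2=m$ and

$$
\mathsf{sim}(\mathbf x,\mathbf y)=\tfrac12\bigl(m+\langle\hat{\mathbf x},\hat{\mathbf y}\rangle\bigr).\tag{1}
$$

Let $\mathbf z$ be the average of pairwise independent random vectors $\mathbf z_1,\dots,\mathbf z_s$, each with mean $\mathbf v$ and norm at most $L$. The cross terms in the variance vanish, so

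$$
\bigl(\mathbb E\|\mathbf z-\mathbf v\|\bigr)^2\le\mathbb E\|\mathbf z-\mathbf v\|^2=\frac1{s^2}\sum_{t=1}^s\bigl(\mathbb E\|\mathbf z_t\|^2-\|\mathbf v\|^2\bigr)\le\frac{L^2}{s}.\tag{2}
$$

## 3 Problem Definitions

**Problem 1 (Binary rank-1 decomposition).** For $\mathbf X\in\{0,1\}^{n\times m}$, maximize $\mathsf{sim}(\mathbf X,\mathbf a\mathbf b^T)$ over $\mathbf a\in\{0,1\}^n$ and $\mathbf b\in\{0,1\}^m$.

We denote the maximum by $\mathrm{OPT}$. The all-zero and all-one matrices are both feasible, so $\mathrm{OPT}\ge nm/2$. For a given $\mathbf b$, the best $\mathbf a$ is found in time $O(nm)$ by setting $a_i=1$ exactly when $\mathsf{sim}(\mathbf x_i,\mathbf b)\ge\mathsf{sim}(\mathbf x_i,\mathbf 0)$.

Problem 1 arises from maximum-similarity Boolean CP clustering, which we need only in Section 4.3.

**Problem 2 ($\mathrm{BCPC}_{\max}$).** For an integer $k$ and a tensor with slices $\mathbf X_1,\dots,\mathbf X_l\in\{0,1\}^{n\times m}$, choose binary centroids $\mathbf Y_c=\mathbf a_c\mathbf b_c^T$, $c=1,\dots,k$, and a cluster $c(i)$ for each slice, so as to maximize $\sum_i\mathsf{sim}(\mathbf X_i,\mathbf Y_{c(i)})$.

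## 4 Solving the Rank-1 Problem

### 4.1 The Algorithms

The two algorithms below are Algorithms 3 and 2, respectively, of Metzler and Miettinen (2015). They differ only in the candidates they try for $\mathbf b$.

> **Algorithm 1** (rows as candidates)
> 1. For each row $\mathbf x_i$, set $\mathbf b=\mathbf x_i$ and compute the best $\mathbf a$.
> 2. Return the best pair found.

> **Algorithm 2** (majorities as candidates, sample size $s$)
> 1. Draw $i_1,\dots,i_s$ independently and uniformly from $\{1,\dots,n\}$.
> 2. For each $T\subseteq\{1,\dots,s\}$, let $\mathbf b$ be the column-wise majority of the rows $\mathbf x_{i_t}$, $t\in T$, and compute the best $\mathbf a$.
> 3. Return the best pair found.

Repeated rows count with multiplicity. Ties, including those for $T=\emptyset$, are broken arbitrarily.

**Theorem 1 (Metzler and Miettinen, 2015).** *Let $\mathbf X\in\{0,1\}^{n\times m}$ and $\varepsilon>0$.*

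*(a) Algorithm 1, applied to $\mathbf X^T$ if $m<n$, attains similarity at least $2(\sqrt2-1)\,\mathrm{OPT}$ in time $O(nm\min\{n,m\})$.*

*(b) Algorithm 2 with $s=\lceil\varepsilon^{-2}\rceil$ attains expected similarity at least $(1-\varepsilon)\,\mathrm{OPT}$ in time $O(2^s(n+s)m)$.*

*(c) Problem 1 has a deterministic PTAS.*

### 4.2 The Analysis

*Proof.* Fix an optimal pair $(\mathbf a^*,\mathbf b^*)$ with $\mathbf a^*\ne\mathbf 0$. One exists because the zero matrix equals $\mathbf 1\mathbf 0^T$. Put

$$
R=\{i:a_i^*=1\},\qquad r=|R|,\qquad \mathbf v=\sum_{i\in R}\hat{\mathbf x}_i,
$$

and let $K$ be the number of zeros in the rows outside $R$. By (1),

$$
F(\mathbf b):=\mathsf{sim}(\mathbf X,\mathbf a^*\mathbf b^T)=K+\tfrac12\bigl(rm+\langle\mathbf v,\hat{\mathbf b}\rangle\bigr).\tag{3}
$$

We have $F(\mathbf b^*)=\mathrm{OPT}$, and an algorithm that tries $\mathbf b$ attains at least $F(\mathbf b)$.

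(a) Let $\tau=\sqrt2-1$, so that $1-2\tau=\tau^2$. By (3), the average of $F(\mathbf x_i)$ over $i\in R$ is $K+\frac12(rm+\|\mathbf v\|^2/r)$. Subtracting $2\tau F(\mathbf b^*)$ and using $\|\hat{\mathbf b}^*\|^2=m$ gives

$$
\frac1r\sum_{i\in R}F(\mathbf x_i)-2\tau\,\mathrm{OPT}
=\tau^2K+\frac1{2r}\bigl\|\mathbf v-\tau r\,\hat{\mathbf b}^*\bigr\|^2\ \ge\ 0.\tag{4}
$$

Hence some row has $F(\mathbf x_i)\ge2\tau\,\mathrm{OPT}$. Transposing does not change $\mathrm{OPT}$, so there are $\min\{n,m\}$ candidates, each taking time $O(nm)$.

(b) Let $\mathbf z$ be the average of the $s$ independent vectors $n\,a^*_{i_t}\hat{\mathbf x}_{i_t}$. Each has mean $\mathbf v$ and norm at most $n\sqrt m$. Let $\mathbf b$ be the candidate for $T=\{t:i_t\in R\}$. Then $\hat{\mathbf b}$ agrees in sign with every nonzero entry of $\mathbf z$, so it maximizes $\langle\mathbf z,\cdot\rangle$ over $\{-1,1\}^m$. By Cauchy–Schwarz,

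$$
\langle\mathbf v,\hat{\mathbf b}^*\rangle
=\mathbb E\langle\mathbf z,\hat{\mathbf b}^*\rangle
\le\mathbb E\langle\mathbf z,\hat{\mathbf b}\rangle
\le\mathbb E\langle\mathbf v,\hat{\mathbf b}\rangle+\sqrt m\;\mathbb E\|\mathbf z-\mathbf v\|.\tag{5}
$$

The last term is at most $nm/\sqrt s$ by (2). Therefore (3) and $\mathrm{OPT}\ge nm/2$ give

$$
\mathbb E\,F(\mathbf b)\ge\mathrm{OPT}-\frac{nm}{2\sqrt s}\ge(1-\varepsilon)\,\mathrm{OPT}.\tag{6}
$$

Each of the $2^s$ candidates takes time $O((n+s)m)$.

(c) Run Algorithm 2 on all $n^s$ samples. The best result is at least the expected one. $\square$

In the original form of Algorithm 2, the entries of $\mathbf a$ on the sample are prescribed by $T$ and only the others are optimized. The proof covers that form too, because $\mathbf a^*$ is an admissible extension for our choice of $T$.

### 4.3 Extensions

Neither extension is needed for Theorem 1. Both use the fact that (2) and (5) assume very little.

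**A fixed exponent.** Inequality (2) requires only pairwise independence, so the exponent of $n$ in (c) need not depend on $\varepsilon$. Let $s=\lceil4\varepsilon^{-2}\rceil$. If $n<s$, solve the problem exactly by trying every $\mathbf a$. Otherwise take a prime $p$ with $n\le p\le2n$, which exists by Bertrand's postulate. Define $i_t\in\{1,\dots,p\}$ by $i_t\equiv\alpha+\beta t\pmod p$. For uniform $(\alpha,\beta)\in\mathbb Z_p^2$, these $s$ indices are uniform and pairwise independent.

The algorithm discards indices above $n$, and in the analysis they contribute zero vectors. With the scaling factor $p$ in place of $n$ in $\mathbf z$, the loss in (6) is at most $pm/(2\sqrt s)\le\varepsilon\,\mathrm{OPT}$. Trying all pairs $(\alpha,\beta)$ takes deterministic time $O(2^sn^3m)$.

**Tensor clustering.** Chain (5) uses the majority only through $\langle\mathbf z,\hat{\mathbf b}^*\rangle\le\langle\mathbf z,\hat{\mathbf b}\rangle$. It therefore also applies to rank-1 centroids, whose entries cannot be chosen one at a time.

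For Problem 2, sample $s$ slices independently and uniformly, and try all $k^s$ ways of labelling them by clusters. For each labelling, let $\mathbf M_c$ be the mean of the sampled slices labelled $c$, or zero if there are none. Obtain $\mathbf Y_c$ by running Algorithm 2 on $\mathbf M_c$, reading "majority" as "rounded mean". Assign every slice to its most similar centroid, and return the best clustering found.

**Proposition 2.** *This algorithm attains, in expectation, at least $1-(1+\sqrt k)/\sqrt s$ times the optimum of Problem 2. For fixed $k$ and $s$ it runs in time $O(nml)$.*

*Proof.* Extend $\mathsf{sim}$ to entries in $[0,1]$ by (1). The first inequality of (6) still holds, since it needs only (3) and $\|\hat{\mathbf x}_i\|^2\le m$. Let $R_c$ and $\mathbf Y_c^*$ be optimal clusters and centroids, and label the sample according to the $R_c$. Conditionally on the sampled slices,

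$$
\mathbb E\langle\hat{\mathbf M}_c,\hat{\mathbf Y}_c\rangle\ge\langle\hat{\mathbf M}_c,\hat{\mathbf Y}_c^*\rangle-nm/\sqrt s.\tag{7}
$$

Put $\mathbf V_c=\sum_{i\in R_c}\hat{\mathbf X}_i$ and $\mathbf Z_c=(ls_c/s)\hat{\mathbf M}_c$, where $s_c$ counts the samples labelled $c$. Dropping the subscript $c$ denotes concatenation over all clusters. Then $\mathbf Z$ is an average of $s$ independent vectors of mean $\mathbf V$ and norm $l\sqrt{nm}$, and $\|\hat{\mathbf Y}\|=\sqrt{knm}$. The weights $ls_c/s$ sum to $l$, so (7), Cauchy–Schwarz, and (2) give

$$
\langle\mathbf V,\hat{\mathbf Y}^*\rangle
=\mathbb E\langle\mathbf Z,\hat{\mathbf Y}^*\rangle
\le\mathbb E\langle\mathbf Z,\hat{\mathbf Y}\rangle+\frac{nml}{\sqrt s}
\le\mathbb E\langle\mathbf V,\hat{\mathbf Y}\rangle+\frac{(1+\sqrt k)\,nml}{\sqrt s}.
$$

With the clusters $R_c$, the centroids $\mathbf Y_c$ have similarity $\frac12(nml+\langle\mathbf V,\hat{\mathbf Y}\rangle)$, and the algorithm's assignment is no worse. The optimum is at least $nml/2$, which gives the ratio. For fixed $k$ and $s$, there are constantly many labellings and each takes time $O(nml)$. $\square$

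## 5 Related Work

The problems, Algorithms 1 and 2, and Theorem 1 are due to Metzler and Miettinen (2015). They give the sample size as $\Theta(\varepsilon^{-2})$ and state no explicit running time for their PTAS.

The constant $2(\sqrt2-1)$ and the use of an input row as a centroid come from Kleinberg et al. (2004, Lemma 3.1). Seppänen (2005) showed that their lemma is tight. As we recall it, averaging over the rows is also their idea. Column by column, the lemma amounts to $q^2+(1-q)^2\ge2(\sqrt2-1)q$, where $q$ is the frequency of the majority bit. Identity (4) is a vector form of this inequality that also absorbs the reduction from Problem 1. The column argument is already short, so the saving in part (a) is modest.

The larger saving is in the PTAS, where the closest work is Alon and Sudakov (1999). They try all partitions of a sample and take majorities. As we recall it, their analysis applies a binomial tail estimate in each coordinate and then maximizes the resulting loss over the coordinate's bias. Chain (5) replaces both steps and needs no control over how many samples fall in $R$. They derandomize with expanders and obtain deterministic linear time for hypercube segmentation. Our derandomization is elementary but slower.

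Meir et al. (2020) analyse sampled majorities for the error rather than the similarity, using Hoeffding's bound and optimization over a single coordinate. Ban et al. (2019) and Fomin et al. (2018) give approximation schemes for the error of binary low-rank approximation. These imply a PTAS for Problem 1, because the optimal error is at most $\mathrm{OPT}$. Their guarantees are stronger, and their proofs are much longer.

Our tools are standard. Guessing the optimal solution on a sample goes back to Fernandez de la Vega (1996) and Arora et al. (1999). In view of that literature, we claim no priority for the existence of a scheme as in Proposition 2. Inequality (2) is Maurey's argument (Pisier, 1981), which Inaba et al. (1994) used for Euclidean clustering. The sample space in Section 4.3 is the two-point sampling of Chor and Goldreich (1989). Our contribution is the short, complete analysis assembled from these tools.

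## 6 Conclusions and Future Work

Both guarantees for binary rank-1 decompositions follow from the affine formula (3). Completing a square gives the ratio $2(\sqrt2-1)$, and bounding a variance gives the PTAS. The second argument also handles restricted centroids, and so extends to Boolean CP clustering. It would be interesting to find an equally short proof for a PTAS that is both deterministic and linear-time.
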